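# The Cost of Machine Unlearning for Refined $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering service that holds personal records should be able to delete them without retraining. Fast unlearning methods for $k$-means omit or modify Lloyd's refinement, and replaying the unmodified refinement has saved little work. We show that this is unavoidable in the worst case, for both ordinary and socially fair $k$-means. Under the Strong Exponential Time Hypothesis, deleting a constant number of uniformly random records from $k$-means++ followed by $T$ refinement rounds takes time $n^{1-o(1)}kT$, which matches retraining. The bound permits any polynomial-time preprocessing and holds even if only the retrained objective must be matched, within 10%. Changing the learner does not restore sublinear time: any method that returns a converged, $n^{o(1)}$-approximate solution needs time $n^{1-o(1)}$ per deletion, already for two centers. Such a method also needs $n^{1-o(1)}$ bits of state, unconditionally. In contrast, exact $k$-means++ initialization, and any solver run on $(1\pm\varepsilon)$-accurate summaries, can be unlearned exactly in time polylogarithmic in $n$, including the stored state and under adaptive requests.

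## 1 Introduction

A consortium of hospitals that has clustered its patients may later be asked to remove a few of them. Exact unlearning requires the new model to be the one that training on the remaining records would give. Retraining meets this requirement at full cost, and the aim of an unlearning method is to meet it more cheaply.

**Seeds, rounds, and convergence.** The standard learner draws $k$ seeds by $k$-means++ (Arthur and Vassilvitskii, 2007). It then alternates between assigning records to their nearest centers and moving each center to the mean of its cluster. It stops after $T$ rounds or at convergence. Socially fair $k$-means minimizes the largest average cost of a demographic group and has an analogous refinement (Ghadiri et al., 2021; Abbasi et al., 2021).

**Why refinement resists reuse.** Reddy et al. (2026) replay a federated fair learner exactly. For record deletions, their main experiments show speedups of about $1.06\times$, and certifying cached assignments can cost more than it saves. They prove an obstruction for their own sampler, cache, and fallback rule, and expressly make no claim that a scan of the data is necessary. Their results therefore leave room for a better cache, a better coupling of random choices, or a more stable route to convergence.

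We ask: *can any stored information make deletion from a refined clustering substantially cheaper than recomputation?*

**Our approach.** We construct datasets on which the centers after a deletion answer a hard search problem chosen by the deleted records. For a fixed number of rounds, the refinement itself performs the search, and a polylogarithmic fraction of its $nkT$ distance comparisons test distinct candidates. For converged models we cannot assume any particular trajectory. We instead make the objective nearly flat under small rotations of the separating hyperplane, so that a few records control every good fixed point.

**Contributions and scope.** The time lower bounds assume the Strong Exponential Time Hypothesis (SETH) and use dimension $O(\log^2 n)$.

- *A tight bound for replay.* Unlearning $T$ refinement rounds takes time $n^{1-o(1)}kT$, even for uniformly random requests and approximate unlearning (Theorem 1).
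- *A bound for every converged learner.* Returning any converged solution of reasonable quality takes nearly linear time per deletion and nearly linear storage (Theorem 2).
- *Fast exact unlearning without exact refinement.* Initialization, and optimization on accurate summaries, can be unlearned in time polylogarithmic in $n$ for a fixed number of groups (Theorem 3).

Section 3 fixes the model, Sections 4 and 5 state the results, and the appendices prove them.

## 2 Related Work

Ginart et al. (2019) obtain efficient deletion for $k$-means by quantizing centers or by partitioning the data. Pan et al. (2023) unlearn federated seeding, and Ullah and Arora (2023) treat Lloyd iterations with added noise. Reddy et al. (2026), the closest work, retain exact refinement. We know of no earlier lower bound on its deletion time for unrestricted data structures. Sensitivity lower bounds (Fleming et al., 2026) concern how much an output must change, which for $k$ centers is far less than $n$.

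Vattani (2011) and Roughgarden and Wang (2016) build gadgets on which Lloyd's method runs for exponentially many rounds or solves PSPACE-complete problems. We also program the method with counterweighted boundary points, but we must waste almost none of its work and must tolerate random seeding. Splitting variables to obtain an orthogonality search is due to Williams (2005). Unbalanced splits and rollback for dynamic lower bounds follow Abboud and Vassilevska Williams (2014), and Henzinger et al. (2022) study hardness under random graph updates.

Dynamic clustering algorithms maintain approximate solutions quickly (Henzinger and Kale, 2020; Bhattacharya et al., 2025), without promising convergence. Theorem 3 combines known tools: shifted grids (Chan, 1998), dynamic $D^2$-sampling from geometric buckets (Bhattacharya et al., 2025), rejection sampling (Cohen-Addad et al., 2020), and stratified coresets (Chen, 2009). It marks the boundary of the lower bounds, which are our main contribution.

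## 3 Problem Setting and Training Procedure

**Data, groups, and objective.** The training set $X$ is a multiset of $n$ records in $\mathbb Z^d$, divided into groups $X_g$ of sizes $n_g$. For centers $\mathbf C=(c_1,\ldots,c_k)$, put
$$
\operatorname{cost}(X,\mathbf C)=\sum_{x\in X}\min_j\|x-c_j\|^2,\qquad
\Phi_g(\mathbf C)=\frac{\operatorname{cost}(X_g,\mathbf C)}{n_g},\qquad
\Phi=\max_g\Phi_g .
$$
The ordinary objective is $\operatorname{cost}$ and the fair objective is $\Phi$. Let $L=\lceil\log_2n\rceil$. The lower bounds use $d=L^2$, two groups, and a word RAM, with $O(\log n)$ bits per input or output coordinate.

**Training.** The *ordinary learner* draws its first seed uniformly and each later seed proportionally to squared distance from the earlier seeds. In round $t=0,\ldots,T-1$ it assigns records to the nearest center of $\mathbf C^{(t)}$ and lets $\mathbf C^{(t+1)}$ be the cluster means. Empty clusters keep their centers.

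The *fair learner* weights group $g$ by $1/n_g$ during seeding and uses the guarded fair update of Reddy et al. (2026). We need only one property of that update: if no cluster contains both groups, it returns the cluster means. This learner is their federated procedure, in exact arithmetic and without quantization or anchor refinement, when each client holds at most $k$ records.

**Deletion methods.** A deletion method preprocesses $X$ into an arbitrary state. It then receives a batch $R\subset X$ that leaves the groups nonempty, and it returns $k$ centers. The time of this second step is the *request time*.

A method is *faithful* to a learner if, for all $X$ and $R$, its output can be coupled with fresh training on $X\setminus R$ so that, with probability at least $2/3$, the two objective values on $X\setminus R$ are within a factor $1.1$ of each other. Same-seed replay is faithful, as is any method within total variation distance $1/3$ of retraining.

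**Hypothesis.** We use the following consequence of randomized SETH and the sparsification lemma (Impagliazzo et al., 2001). For every $\delta>0$ there is a constant $C$ such that no bounded-error algorithm decides satisfiability of CNF formulas with $\nu$ variables and at most $C\nu$ clauses in time $O(2^{(1-\delta)\nu})$. Parameters given as functions of $n$ are assumed computable in polylogarithmic time.

## 4 What Refinement Costs

### 4.1 A fixed refinement budget

**Theorem 1 (Replay costs as much as retraining).** *Assume SETH. Fix constants $c\ge3$ and $\delta,\varepsilon>0$, put $r=\lceil4c\rceil$, and let*
$$
L^5\le k\le n^{1/2-\delta},\qquad 5\le T\le n^{1-\delta}.
$$
*Neither learner has a faithful deletion method that, on every dataset, has preprocessing time $O(n^c)$ and expected request time $O(n^{1-\varepsilon}kT)$ for a uniformly random batch of $r$ records.*

Retraining takes $O(nkTd)$ arithmetic operations, so the bound is tight up to a factor $n^{o(1)}$. The batch size must grow with $c$, because preprocessing can tabulate the answers to all sufficiently small batches.

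The proof (Appendix A) splits a truth assignment into four parts, supplied by a record, a center, a round, and the deleted batch. The record joins the center only if the parts satisfy the formula. That one reassignment triggers many more and lowers the objective by a constant factor.

### 4.2 Every converged learner

One might avoid Theorem 1 by changing the initialization or the order of updates while keeping the stopping condition. Call $\mathbf C$ *converged* if the retained records have a partition $P_1,\ldots,P_k$ on which the center update leaves $\mathbf C$ unchanged and
$$
\|x-c_j\|^2\le(1+n^{-1/2})\min_i\|x-c_i\|^2\qquad\text{for all }x\in P_j. \tag{1}
$$
Every fixed point of the refinement is converged.

**Theorem 2 (Convergence requires a scan).** *Let $1\le\alpha=n^{o(1)}$. Suppose a deletion method for $k=2$ returns, for every dataset and batch, a converged $\alpha$-approximate solution with probability at least $2/3$.*

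*(a) Under SETH, it cannot have polynomial preprocessing time and expected request time $O(|R|\,n^{1-\varepsilon})$ on every batch, for any constant $\varepsilon>0$.*

*(b) Unconditionally, if it answers from its state and the deleted records alone, its state needs $n^{1-o(1)}$ bits in the worst case.*

*Both statements also hold for the fair objective with $k=3$.*

The method need not imitate any learner, and its output may depend on the deleted records. The theorem therefore covers ordinary dynamic algorithms as well as unlearning. Part (b) shows that a server with compact summaries cannot restore convergence without returning to the clients.

The proof (Appendix B) starts from the classical fact that every hyperplane through the mean of a spherical Gaussian is stationary for $2$-means. We preserve this degeneracy while hiding a search instance near the separating hyperplane.

## 5 Exact Batch Unlearning Without Exact Refinement

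The lower bounds arise from exact assignments and means. Neither initialization nor a low objective value is an obstacle.

**Theorem 3 (Adaptive unlearning of model and state).** *For records in $\{0,\ldots,\Delta\}^d$ and $G$ groups, there is a table, determined by the current multiset of records, that supports insertions and deletions in time $\operatorname{poly}(d,\log(n\Delta))$. From the table and fresh random bits one can do either of the following.*

*(a) Draw ordinary or group-weighted $k$-means++ seeds, with exactly the correct distribution, in expected time $k^2\operatorname{poly}(G,d,\log(n\Delta))$.*

*(b) In expected time $\operatorname{poly}(k,G,d,1/\varepsilon,\log(n\Delta/\delta))$, draw weighted summaries that, with probability $1-\delta$, preserve every $\Phi_g(\mathbf C)$ within a factor $1\pm\varepsilon$ for all $k$-tuples $\mathbf C$.*

Consider a learner that releases the seeds in (a), or the output of any solver run on the summaries in (b). After a deletion it updates the table, draws afresh, and discards its working memory. Conditional on all earlier releases and requests, its table and model then have exactly the law of fresh training. This holds for adaptive requests.

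A $\lambda$-approximate solver gives ratio $\lambda(1+\varepsilon)/(1-\varepsilon)$. Thus, for two centers, a near-optimal objective value can be recovered from a polylogarithmic summary after each deletion, while convergence needs nearly linear time. Appendix C gives the proof.

## 6 Limitations, Ethics, and Conclusion

The time bounds are conditional and concern worst-case datasets. They do not exclude speedups in fixed dimension or on benign data, and they do not explain any particular experiment. They bound the time of one request, not the amortized time of a long sequence consisting only of deletions. The hard instances never mix groups within a cluster, so the difficulty comes from refinement rather than fairness.

Theorem 3 concerns the logical contents of the table, not physical erasure. Exact unlearning also does not protect the retained records (Cohen et al., 2026).

Within this scope, no cache makes exact refinement substantially cheaper to unlearn than to recompute. A service that needs fast deletion on all inputs can keep its approximation guarantee, but it must give up exact refinement and convergence.

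## AI Use and Reproducibility Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## References

- M. Abbasi, A. Bhaskara, and S. Venkatasubramanian. Fair clustering via equitable group representations. *FAccT*, 2021.
- A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. *FOCS*, 2014.
- D. Arthur and S. Vassilvitskii. $k$-means++: The advantages of careful seeding. *SODA*, 2007.
- S. Bhattacharya, M. Costa, E. Farokhnejad, S. H.-C. Jiang, Y. Jin, and J. Lou. Fully dynamic Euclidean $k$-means. arXiv:2507.11256, 2025.
- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20, 1998.
- K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 39, 2009.
- A. Cohen, R. Kohen, K. Nissim, and U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.
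- V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, and O. Svensson. Fast and accurate $k$-means++ via rejection sampling. *NeurIPS*, 2020.
- N. Fleming, M. Hopkins, and Y. Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.
- M. Ghadiri, S. Samadi, and S. Vempala. Socially fair $k$-means clustering. *FAccT*, 2021.
- A. Ginart, M. Guan, G. Valiant, and J. Zou. Making AI forget you: Data deletion in machine learning. *NeurIPS*, 2019.
- M. Henzinger and S. Kale. Fully-dynamic coresets. *ESA*, 2020.
- M. Henzinger, A. Lincoln, and B. Saha. The complexity of average-case dynamic subgraph counting. *SODA*, 2022.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.
- I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 8, 1999.
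- Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62, 2001.
- C. Pan, J. Sima, S. Prakash, V. Rana, and O. Milenkovic. Machine unlearning of federated clusters. *ICLR*, 2023.
- A. Reddy, Deeraj S K, M. W. Raza, and S. Prakash. Machine unlearning for federated socially fair $k$-means clustering. arXiv:2610.13717, 2026.
- T. Roughgarden and J. R. Wang. The complexity of the $k$-means method. *ESA*, 2016.
- E. Ullah and R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023.
- A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45, 2011.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 348, 2005.

## Appendix A. Proof of the Replay Lower Bound

**Objective and strategy.** Each record has a coarse position, its *site*, and a tiny *payload* in separate coordinates. Sites govern seeding and create exact ties, which payloads break. One center, the *sensor*, registers the deleted batch and the round number. It passes both to $K$ *workers*, which compete for $N$ *test records*.

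### A.1 Construction

Take a formula with $\nu$ variables and $m=O(\nu)$ clauses, and set $n=4^{\lceil\nu/r\rceil}$, so that $m=O(\log n)$. Asymptotic statements refer to $\nu\to\infty$. Define
$$
J=\lceil k/L\rceil,\quad K=\lceil k/L^4\rceil,\quad H=k-J-K-4,\quad W=\lfloor n/(kL)\rfloor,
$$
$$
M=\lfloor W/L^3\rfloor,\quad N=HM,\quad s=1/\lceil\sqrt k\rceil,\quad V=W/s^2,\quad \mu=\lceil\sqrt W\rceil .
$$
The ranges of $k$ and $T$ give
$$
H\sim k,\quad N=\Theta(n/L^4),\quad KW=o(N),\quad T=o(V),\quad Km+Ts^2=o(M). \tag{2}
$$

**Assignments.** Take three disjoint blocks of $\lfloor\log_2N\rfloor$, $\lfloor\log_2K\rfloor$, and $\lfloor\log_2(T-4)\rfloor$ variables. Split the remaining variables into $r$ *query blocks*, each of size at most $\frac12\log_2n$.

Give each test record an assignment $a$ to the first block and each worker $i$ an assignment $b_i$ to the second, using every assignment at least once. Let $\tau_1,\ldots,\tau_T$ be assignments to the third block such that all assignments occur among the first $T-4$. Let $\tau_0$ be the empty assignment.

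For a partial assignment, $\operatorname{sat}(\cdot)\in\{0,1\}^m$ indicates the clauses it satisfies, and $\operatorname{unsat}=\mathbf 1-\operatorname{sat}$. Let $m_i$ count the clauses not satisfied by $b_i$.

**Sites.** Choose unit vectors $\xi_1,\ldots,\xi_K$ and $\zeta_1,\ldots,\zeta_H$ in orthogonal subspaces, with inner products in $[0,1/10]$ between distinct members of a family. Dimension $O(\log n)$ suffices: use $\ell^2=\Theta(\log n)$ blocks of 20 coordinates, place the value $1/\ell$ at a random position of each block, and apply Hoeffding's inequality. Let $e,f,v,v'$ be four further orthonormal directions.

| Site | Position | Records |
|---|---|---|
| remote | $nv'$ | $W$ |
| sensor | $4e$ | all remaining |
| two reservoirs | $4e\pm2sv$ | $V$ each |
| worker $i$ | $3\xi_i$ | $W$ |
| hub $h$ | $4\zeta_h+5f$ | $W$ |
| test site $h$ | $4\zeta_h$ | $M$ |
| its counterweight | $4\zeta_h+10f$ | $M$ |
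| link $i$ | $1.5\xi_i+2e$ | $2m_i$ |
| its two counterweights | $4.5\xi_i-2e$ and $6e-1.5\xi_i$ | $m_i$ each |
| clock | $4e\pm szv$ for $z=3$, $1+y_t$, $3-y_t$, with $1\le t\le T$ | one each |

The remote records form one group and all other records form the other. The sensor site holds $n-O(n/L)$ records. We call the $k-J$ sites in the first five rows *anchors*, those in the next two rows *harmless*, and the rest *fragile*. A hub with its two harmless sites is a *station*.

**Clock.** The clock record at $z=1+y_t$ on either side is *tick $t$*. Define recursively
$$
\beta_t=\frac{1+\sum_{j\le t}(1-y_j)}{2(V+1+2T-t)},\qquad
y_{t+1}\in n^{-2}\mathbb Z\cap[\beta_t-2n^{-2},\,\beta_t-n^{-2}].
$$
Since $T=o(V)$, all these numbers are $o(1)$. Also $y_1\ge1/(3n)$ and $\beta_{t+1}-\beta_t\ge1/(3n)$. Hence
$$
y_{t+1}<\beta_t<y_{t+2},\quad\text{with gaps of at least }n^{-2}. \tag{3}
$$
If a reservoir holds all clock records on its side except ticks $1,\ldots,t$, its mean is at $z=2+2\beta_t$. Its boundary with the sensor is then at $z=1+\beta_t$.

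**Payloads.** A record with site $x$ and payload $p\in\mathbb Z^{m}\times\mathbb Z$ is the point $(x,n^{-10}p)$. Payloads are zero except as follows.

- A test record with assignment $a$ has payload $p_a=(-\operatorname{unsat}(a),1)$. A matching record at its counterweight site has payload $-p_a$.
- Link $i$ has one pair of records for each clause $j$ not satisfied by $b_i$. Their payloads are $+\mu$ and $-\mu$ in coordinate $j$.
- At worker $i$, all records but one have payload $(\mathbf 1,0)$. The last makes the total equal to $\mu(\operatorname{unsat}(b_i),1)$.
- For each assignment $q_j$ to a query block of size $h_j$, the sensor has $\lfloor n/(L2^{h_j})\rfloor$ records with payload $-2n(\operatorname{sat}(q_j),0)$. One further record makes the total at the sensor site equal to $-n(\mathbf 1,0)$.
- Tick $t$ on the positive side has payload $2n(\operatorname{sat}(\tau_t)-\operatorname{sat}(\tau_{t-1}),0)$.

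Payloads have norm at most $n^3$, so they add $O(n^{-14})$ to any squared distance during training. All coordinates have a common denominator $n^{O(1)}$. Scaling and padding therefore give integer data in dimension $L^2$. We work in the unscaled coordinates.

A batch *encodes* $q=(q_1,\ldots,q_r)$ if it consists of one sensor record for each $q_j$. Fix such a batch and consider fresh training on the retained records.

### A.2 Seeding

Call the seeds *good* if every anchor has one seed, the other $J$ seeds lie at distinct harmless sites, the sensor seed has payload zero, and every worker seed has payload $(\mathbf 1,0)$. A station is *intact* if neither of its harmless sites has a seed.

**Lemma 4.** *For either learner, with probability $1-o(1)$ the seeds are good and any one station fixed in advance is intact.*

*Proof.* There are $2H\sim2k$ harmless sites, at mutual distance at least $5$, so the total squared distance to the seeds is always at least one. Ignoring payloads therefore changes the law of the selected records by $o(1)$ in total variation, and we ignore them.

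With probability $1-o(1)$, the first two seeds are a remote record and a sensor record of payload zero, in some order. Indeed, after a nonremote first seed the remote site carries almost all the squared distance. After a remote first seed, the second is nearly uniform over the nonremote records. From then on both learners sample in the same way, and all remaining distances are $O(1)$.

Until a fragile site is drawn, each unseeded harmless site is at distance at least $5$ from the seeds. The harmless sites thus have total squared distance $\Theta(N)$, while the fragile sites have $O(Km+Ts^2)$. By (2), the probability of any fragile draw is $O(k(Km+Ts^2)/N)=o(1)$.

Before a fragile draw, each unseeded anchor contributes at least $W$. For a reservoir this is because $V(2s)^2=4W$. While exactly $j$ anchors are unseeded, the expected number of harmless draws is therefore $O(N/(jW))$. Summing over $j$ gives $O(NL/W)=O(k/L^2)$. An anchor can remain unseeded only if this number exceeds $J$, which has probability $O(1/L)$ by Markov's inequality.

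A harmless draw hits the fixed station with conditional probability $O(M/N)$, so the first $J$ such draws hit it with probability $O(1/L)$. Finally, some worker's exceptional record is drawn with probability at most $K/W=o(1)$. ∎

With good seeds, the remote records always form their own cluster. No cluster contains both groups, so both learners perform ordinary Lloyd rounds.

### A.3 The trajectory

Call the assignment in round $t$ *regular* if the following hold.

- Records at a seeded site go to the center seeded there, and other records of a station go to its hub.
- Each link pair is split between its worker and the sensor. The link's two counterweights go to the worker and the sensor, respectively.
- Ticks $1,\ldots,t$ on both sides go to the sensor, and other clock records go to their reservoirs.

**Lemma 5.** *Suppose the seeds are good and all rounds before $t$ are regular. Then round $t$ is regular, except that test records of intact stations may join workers. No test record joins a worker when $t=0$. When $t=1$, one with assignment $a$ does so only if some $(a,b_i)$ satisfies the formula. When $t\ge2$, a test record of an intact station does so exactly when some $(a,b_i,\tau_{t-2},q)$ satisfies the formula.*

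*Proof.* **Site coordinates.** After a regular round, the counterweights and the symmetry of the clock leave the sensor, the workers, and the intact hubs exactly at their sites. Centers seeded at harmless sites also stay in place. A hub with exactly one seeded harmless site moves by $5M/(W+M)$ toward the other.

A test site has squared distance $25$ from every worker and from its hub's site. It has squared distance at least $28.8$ from the centers of other stations, and at least $32$ from the sensor and reservoirs. Its counterweight has squared distance $25$ from the hub's site, $100$ from the test site, and at least $28.8$ from all centers outside the station.

Link $i$ has squared distance $6.25$ from worker $i$ and from the sensor, and at least $6.25+4s^2$ from every other center. Each of its counterweights has squared distance $6.25$ from its intended center and at least $6.25+4s^2$ from the others.

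The clock boundary is at $z=1$ in round $0$ and at $z=1+\beta_{t-1}$ in round $t\ge1$. By (3), the sensor receives exactly ticks $1,\ldots,t$. Anchor records stay with their own centers.

Every strict comparison above has margin at least $n^{-3}$ and is unaffected by payloads. Two kinds of ties remain: links, and test sites whose hub is at its own site. In a tie, a record of payload $p$ prefers a center of payload $u$ to one of payload $u'$ if
$$
2\langle p,u-u'\rangle>\|u\|^2-\|u'\|^2. \tag{4}
$$

**Round zero.** The sensor and the hubs have payload zero, and workers have payload $(\mathbf 1,0)$. By (4) and $\mu>m$, the positive record of each link pair goes to the worker and the negative one to the sensor. Since $\langle p_a,(\mathbf 1,0)\rangle\le0$, no test record joins a worker.

**Later rounds.** Let $t\ge1$. Worker $i$ has $W_i=W+2m_i$ records and payload
$$
u_i=(\mu/W_i)(2\chi_i,1),
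$$
where $\chi_i\in\{0,1\}^m$ indicates the pairs whose positive record it received in round $t-1$. In particular, $\|u_i\|=o(1)$.

The sensor has between $n/2$ and $n$ records. Their payloads sum to
$$
n\Bigl(2\textstyle\sum_j\operatorname{sat}(q_j)+2\operatorname{sat}(\tau_{t-1})-\mathbf 1,\;0\Bigr),
$$
apart from a link contribution of at most $K\mu=o(n)$ per coordinate. A clause coordinate of the sensor's payload is therefore at least $1/2$ if $(\tau_{t-1},q)$ satisfies that clause, and at most $-1/2$ otherwise. The squared norm of this payload is $O(m)=o(\mu)$.

By (4), every pair is split again, and the worker receives the positive record exactly when $(\tau_{t-1},q)$ does not satisfy the clause. Applying this to the preceding round shows that $\chi_i=\operatorname{unsat}(b_i,\tau_{t-2},q)$ in round $t\ge2$. In round $1$ we have $\chi_i=\operatorname{unsat}(b_i)$.

An intact hub has payload zero. Moreover,
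$$
\langle p_a,u_i\rangle=\frac{\mu}{W_i}\bigl(1-2\langle\operatorname{unsat}(a),\chi_i\rangle\bigr),\qquad
\|u_i\|^2\le\frac{(4m+1)\mu^2}{W_i^2}=o\Bigl(\frac\mu{W_i}\Bigr).
$$
By (4), the worker strictly wins if $\langle\operatorname{unsat}(a),\chi_i\rangle=0$, and the hub strictly wins otherwise. ∎

### A.4 The objective gap

**Lemma 6.** *With probability $1-o(1)$, the final cost is at least $(50-o(1))N$ if $q$ has no satisfying extension, and at most $(41+o(1))N$ if it has one.*

*Proof.* Assume the seeds are good. If there is no extension, all rounds are regular by Lemma 5. At least $H-J$ stations are intact, and each has $2M$ records of cost at least $25$. This gives the first bound.

Otherwise, fix a satisfying extension and a test record carrying its first block. By Lemma 4 we may assume that this record's station is intact. By Lemma 5 there is a first round $t\le T-2$ in which some test record joins a worker $i$.

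Let $\theta_h\le M/W$ be the fraction of that worker's cluster coming from station $h$, and put $\theta=\sum_h\theta_h\in[1/n,1]$. The worker's new site coordinates are $3(1-\theta)\xi_i+4\sum_h\theta_h\zeta_h$. We have
$$
\Bigl\|\sum_h\theta_h\zeta_h\Bigr\|^2\le\theta^2/10+\theta M/W\le\theta/5 .
$$
Inner products among the $\zeta_h$ are nonnegative, so the worker's squared distance to *every* test site is at most
$$
9(1-\theta)^2+16+16\theta/5\le25-5/n .
$$
A hub that lost test records has moved away from its test site. Thus, in round $t+1$, every test record of every intact station joins a worker.

To bound the cost of this partition, measure worker clusters from the origin and all other clusters from their current centers.

- Test records of intact stations cost $16+o(1)$ each.
- Test counterweights are at distance at least $10$ from all workers. They join other centers and cost at most $25+o(1)$ each.
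- Remote, sensor, reservoir, clock, and hub records are within $o(1)$ of a nonworker center and at distance at least $4$ from all workers. Their total cost is $O(Ts^2+HM^2/W)+o(1)=o(N)$.
- The remaining $O(KW+Km+JM)=o(N)$ records cost $O(1)$ each.

The total is at most $(41+o(1))N$. The cluster means $\mathbf C^{(t+2)}$ do at least as well, and later rounds never increase the cost. ∎

### A.5 Proof of Theorem 1

Suppose the deletion method exists. Build the dataset and preprocess it. For each $q$, submit a uniformly random batch encoding $q$, evaluate the returned centers, and restore the state by undoing the logged memory writes.

We evaluate the objective with the payloads of the records dropped, which changes each distance by at most $n^{-7}$. There are $O(k+T)$ sites, so this takes $O((k+T)kd)$ operations. For the fair objective, multiply the result by the number of retained nonremote records.

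Since $1.1\cdot41<45.3<50/1.1$, faithfulness and Lemma 6 show that comparison with $45.3N$ decides whether $q$ has a satisfying extension, with probability at least $0.6$. Repeat the whole procedure independently $O(\nu)$ times and take a majority for each $q$. With probability at least $0.9$ all answers are correct.

A uniform batch of $r$ records encodes some $q$ with probability at least $(n/2L)^r/\binom nr\ge(2L)^{-r}$. Conditional on this event, $q$ is uniform and so is the batch encoding it. The average expected time of our requests is therefore $L^{O(1)}n^{1-\varepsilon}kT$.

There are $O(2^\nu/(NKT))\le2^\nu L^{O(1)}/(nkT)$ choices of $q$, and $n^c=O(2^{\nu/2})$. The total expected time is at most
$$
L^{O(1)}\bigl(2^{\nu/2}+2^\nu n^{-\min(\varepsilon,1/2)}\bigr).
$$
As $n\ge2^{2\nu/r}$, this is $O(2^{(1-\delta')\nu})$ for some $\delta'>0$ independent of the clause density. Stopping at ten times the expected time gives a bounded-error algorithm, contradicting SETH. ∎

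## Appendix B. Proof of the Convergence Lower Bound

**Objective and strategy.** We construct a distribution for which small rotations of the separating hyperplane meet no restoring force and larger ones meet no outward force. A sample behaves in the same way up to error $n^{-1/2+o(1)}$. A few distant records, called *levers*, overcome this error and fix the hyperplane. The means then reveal whether a marked record lies on its negative side.

We use the following sampling bound (Li et al., 2001). For a set family of VC dimension $v$, an independent sample of size $t$ estimates all probabilities within $O(\sqrt{(v+\log(1/\delta))/t})$, with probability at least $1-\delta$.

### B.1 A nearly flat distribution

Put $\rho=L^2$, and let $m\le\rho-3$ and $N\le n/(\alpha\rho^{11})$. We are given vectors $p_1,\ldots,p_N\in\{0,1\}^m$ and a set $Z\subseteq[N]$. Define
$$
w=\frac1{\alpha\rho^6},\qquad \sigma=\frac w{\rho^2},\qquad \eta=\frac{\rho^4}{\sqrt n}.
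$$

Let $\Sigma=N^{-1}\sum_ap_ap_a^\top\preceq mI$. Define a distribution $\pi$ on $\mathbb R^m$ as follows. With probability $1/(2m)$, draw $\pm p_a$ with uniform sign and index. Otherwise draw a centered Gaussian with covariance $(I-\Sigma/(2m))/(1-1/(2m))\preceq2I$. Then $\pi$ is symmetric and has covariance $I$.

Write points as $(z,y)\in\mathbb R\times\mathbb R^m$. Let $\varphi$ be the standard normal density and $\gamma$ the standard Gaussian measure on $\mathbb R^m$. Since $\varphi(1)>1/5$,
$$
\mathcal D_0=\bigl(\varphi(z)-\tfrac15\mathbf 1_{|z|\le1}\bigr)dz\otimes\gamma\;+\;\tfrac15\mathbf 1_{|z|\le1}\,dz\otimes\pi \tag{5}
$$
is a probability measure. It is symmetric in $z$ and in $y$ separately, and its $z$-marginal is standard normal. Under $\gamma$ and $\pi$, the event $\|y\|>\rho$ contributes $n^{-\omega(1)}$ to all moments of order at most two.

Obtain $\mathcal D$ from $\mathcal D_0$ by moving each point with $|z|>w$ to the *pole* $(h\operatorname{sign}z,0)$, where $h=\mathbb E[\,|z|\mid|z|>w\,]=\sqrt{2/\pi}+o(1)$. The unmoved points form the *band*.

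**Lemma 7.** *Let $\|\theta\|\le1/(2\rho)$ and $|b|\le1/2$. Put $S=\operatorname{sign}(z+\langle\theta,y\rangle-b)$ and $(A,B)=\mathbb E_{\mathcal D}[S\cdot(z,y)]$. Then:*

*(i) $\langle\theta,B-A\theta\rangle\le\eta\|\theta\|$.*

*(ii) If $\rho\|\theta\|+|b|\le w$, then $\|B-A\theta\|\le\eta$.*

*(iii) $|\mathbb E S|\le0.9|b|$, and $\Pr[\,|z+\langle\theta,y\rangle-b|\le t\,]\le t$ for $0\le t\le1/4$.*

*Proof.* Let $(A_0,B_0)$ be the same moments under $\mathcal D_0$. Under the standard Gaussian on $\mathbb R^{m+1}$, rotational symmetry makes the moment vector parallel to $(1,\theta)$. The measure $\mathcal D_0$ differs from this Gaussian by $\frac15\mathbf 1_{|z|\le1}dz\otimes(\pi-\gamma)$. For $\|y\|\le\rho$,
$$
\int_{-1}^1S\cdot(z,y)\,dz=\bigl(1-(\langle\theta,y\rangle-b)^2,\;2(\langle\theta,y\rangle-b)\,y\bigr).
$$
The right side has degree two in $y$, so it has the same expectation under $\pi$ and $\gamma$. Hence $\|B_0-A_0\theta\|=n^{-\omega(1)}$.

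The poles contribute $(\mathbb E[|z|\mathbf 1_{|z|>w}],0)$ to $(A,B)$. The points they replace contribute at most $\mathbb E[|z|\mathbf 1_{|z|>w}]$ to $A_0$. Those points contribute a nonnegative amount to $\langle\theta,B_0\rangle$, because $y$ is symmetric given $z$ and $S$ is nondecreasing in $\langle\theta,y\rangle$. Thus $A\ge A_0$ and $\langle\theta,B\rangle\le\langle\theta,B_0\rangle$, proving (i).

Under the condition in (ii), $S=\operatorname{sign}z$ whenever $|z|>w$ and $\|y\|\le\rho$. Then $(A,B)$ and $(A_0,B_0)$ differ by $n^{-\omega(1)}$, proving (ii).

The two $z$-densities in (5) are at most $1/4$ and $1/5$. The probability that $z$ lies in an interval of length $2t$, even one depending on $y$, is therefore at most $0.9t$. The poles lie outside the slab in (iii), and they cancel in $\mathbb E S$. By central symmetry, $|\mathbb E S|$ is the probability of a band point with $|z+\langle\theta,y\rangle|\le|b|$. This proves (iii). ∎

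### B.2 The dataset

Put $\Lambda=\lceil\alpha\rceil\rho^{20}$, $\ell=\sqrt n/\Lambda^2$, and $n_0=n-2m\Lambda^3$. Draw $n_0$ independent *bulk* points from $\mathcal D$. For each $j\in[m]$, add $\Lambda^3$ levers at $\ell(1,0)$ and $\Lambda^3$ levers at $\ell(1,m\sigma e_j)$, where $e_j$ is the $j$th basis vector.

Append a *tag* coordinate. It equals $n^{-3}$ on bulk points with $z\in[-2\sigma/3,-\sigma/3]$ and $y=p_a$ for some $a\in Z$, and it is zero otherwise. Store all coordinates on the grid $n^{-3}\mathbb Z$, with error $O(n^{-3})$, and scale to integers. This takes time $n^{1+o(1)}$. We analyze the unscaled data and absorb rounding errors into $O(\eta)$.

For a query $u\in\{0,1\}^m$, the batch $R_u$ deletes the first set of levers for $j$ if $u_j=1$, and the second set otherwise. It has $m\Lambda^3=n^{o(1)}$ records. The remaining levers sum to $n_0F\cdot(1,\sigma u)$, where
$$
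F=\frac{m\Lambda^3\ell}{n_0}=n^{-1/2+o(1)},\qquad \frac\eta F\le\frac1{\alpha\rho^{16}}. \tag{6}
$$

With probability $1-o(1)$, the bulk has the following three properties.

1. Every point has $\|y\|\le\rho$, at most $nw$ points lie in the band, and each pole holds $(1/2-o(1))n$ points.
2. Every $a\in Z$ has a tagged point with $y=p_a$.
3. The bulk mean has norm at most $\eta$. For every $(\theta,b)$ in Lemma 7 and every $\pm1$ labeling $\hat S$ that agrees with $S$ outside the slab $|z+\langle\theta,y\rangle-b|\le\rho^2/\sqrt n$, the bulk averages of $\hat S$ and $\hat S\cdot(z,y)$ are within $\eta$ of $\mathbb ES$ and $(A,B)$.

Property 1 follows from Gaussian tails and Chernoff bounds. For property 2, the expected number of such points is at least $n_0\sigma/(60mN)=\Omega(\rho^2)$, so a union bound applies.

For property 3, intersections of two halfspaces have VC dimension $O(\rho)$, so all their probabilities are estimated within $O(\sqrt{\rho/n})$. Integrating over a coordinate threshold in $[-\rho,\rho]$ gives error $O(\rho^2/\sqrt n)$ for the vector moments. By Lemma 7(iii), every such slab holds an $O(\rho^2/\sqrt n)$ fraction of the bulk. Relabeling it adds error $O(\rho^3/\sqrt n)=o(\eta)$.

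### B.3 Every good fixed point answers the query

**Lemma 8.** *Assume properties 1–3. For every $u$, every converged $\alpha$-approximate pair of centers for $X\setminus R_u$ has exactly one center with negative $z$-coordinate. The tag of that center is positive if and only if $\langle p_a,u\rangle=0$ for some $a\in Z$.*

*Proof.* **Locating the centers.** Centers at the poles have cost $O(nw\rho^2+m\Lambda^3\ell^2)=O(n/(\alpha\rho^4))$. An $\alpha$-approximate solution must therefore have a center within $O(\rho^{-2})$ of each pole.

Call these centers $c_+$ and $c_-$, omitting their tags. Define $\kappa$, $\theta$, and $b$ by
$$
c_+-c_-=\kappa(1,\theta),\qquad b=\langle(1,\theta),\,c_++c_-\rangle/2 .
$$
Then $\kappa>3/2$ and $\|\theta\|,|b|=O(\rho^{-2})$, so Lemma 7 applies. For $x=(z,y)$,
$$
\|x-c_-\|^2-\|x-c_+\|^2=2\kappa(z+\langle\theta,y\rangle-b).
$$
Bulk points have squared distance at most $2\rho^2$ from both centers. By (1), the partition agrees with $S$ outside the slab in property 3. For a lever, the displayed difference is at least $\ell$, whereas (1) tolerates only $O(\ell^2/\sqrt n)=o(\ell)$. All levers thus belong to the positive part.

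Let the two parts have sizes $n_0q_+$ and $n_0q_-$. Then $q_\pm=1/2+o(1)$. Since the centers are means, property 3 gives
$$
c_+=\frac{(A,B)/2+F(1,\sigma u)}{q_+}+O(\eta),\qquad
c_-=-\frac{(A,B)}{2q_-}+O(\eta). \tag{7}
$$

**The offset.** Lemma 7(iii) gives $|q_+-q_-|\le0.9|b|+O(\eta)$. Also $|A+\langle\theta,B\rangle|\le\sqrt{2/\pi}+\|\theta\|<0.8$. Adding the equations in (7) yields
$$
|b|\le\frac{0.8\,|q_+-q_-|}{4q_+q_-}+O(F)\le(0.72+o(1))|b|+O(F).
$$
Hence $|b|=O(F)=o(\sigma)$.

**The direction.** Subtract the equations in (7) and apply the map $(z,y)\mapsto y-z\theta$, which annihilates $c_+-c_-$. With $\lambda=(1+q_+/q_-)/2=1+o(1)$, we obtain
$$
F(\theta-\sigma u)=\lambda(B-A\theta)+O(\eta). \tag{8}
$$
Take the inner product with $\theta$ and use Lemma 7(i). This gives $\|\theta\|\le\sigma\sqrt m+O(\eta/F)$, so $\rho\|\theta\|+|b|\le w$ by (6). Lemma 7(ii) now applies, and (8) gives
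$$
\|\theta-\sigma u\|=O(\eta/F)=o(\sigma/\sqrt m).
$$

**Reading the tag.** A tagged point $(z,p_a)$ therefore satisfies
$$
z+\langle\theta,p_a\rangle-b=z+\sigma\langle u,p_a\rangle+o(\sigma).
$$
This is at most $-\sigma/4$ if $\langle u,p_a\rangle=0$, and at least $\sigma/4$ otherwise. Both cases lie outside the slab. By property 2, the negative part contains a tagged point exactly when some $p_a$ with $a\in Z$ is orthogonal to $u$. Its mean has a positive tag exactly in that case. ∎

### B.4 Proof of Theorem 2

**(a)** Let preprocessing take time $O(n^c)$, with $c\ge2$. Given a formula with $\nu$ variables and $m=O(\nu)$ clauses, set $n=2^{\lceil\nu/(2c)\rceil}$. Let $N=n^{1-o(1)}$ be the largest power of two allowed above.

Let the vectors $p_a$ list $\operatorname{unsat}(a)$ over all assignments $a$ to the first $\log_2N$ variables, and take $Z=[N]$. For each assignment $q$ to the other variables, submit $R_u$ with $u=\operatorname{unsat}(q)$, and then restore the state. By Lemma 8, the answer shows whether $q$ has a satisfying extension, with probability at least $2/3-o(1)$.

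Taking majorities over $O(\nu)$ independent repetitions decides satisfiability in expected time $n^{c+o(1)}+2^\nu n^{-\varepsilon+o(1)}$. The saving in the exponent is independent of the clause density, contradicting SETH.

**(b)** Let $p_a$ be the binary expansion of $a$ followed by its complement, and let $u_a=\mathbf 1-p_a$. Then $\langle p_{a'},u_a\rangle=0$ exactly when $a'=a$.

A party holding an arbitrary $Z\subseteq[N]$ builds the dataset and sends the method's state. A second party holding $a$ submits $R_{u_a}$, whose records do not depend on $Z$. It learns whether $a\in Z$ with probability at least $2/3-o(1)$. This is the one-way index problem, which needs $\Omega(N)$ bits at any constant error below $1/2$, even with shared randomness (Kremer et al., 1999).

**The fair objective.** Put the constructed records in one group. Replace one bulk record by the sole record of a second group, at distance $n$ along a new axis. The optimum for three centers is $O(1/(\alpha\rho^4))$. An $\alpha$-approximate solution therefore has one center near the new record and one within $O(\rho^{-2})$ of each pole. By (1), the new record forms its own cluster. No cluster contains both groups, so converged centers are means, and the rest of the proof of Lemma 8 applies unchanged. ∎

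## Appendix C. Proof of Exact Unlearning from a Deterministic Table

**Objective and strategy.** We order the records so that any center set cuts the order into a few pieces. Within each piece, the distance to the center set is known up to a factor $\operatorname{poly}(d)$. Rejection sampling and stratified sampling then remove this factor.

### C.1 The table

Let $B=8(d+1)$ and $s_\ell=B^\ell$. At level $\ell\ge1$, take $d+1$ grids of side $s_\ell$, shifted diagonally by $js_\ell/(d+1)$ for $j=0,\ldots,d$. A point is *central* in a grid if each of its coordinates is at least $4s_{\ell-1}$ from the grid's walls. Each coordinate fails this test in at most one grid, so every point is central in some grid.

Set $\psi_0(x)=x$. Let $\psi_\ell(x)$ be the center of the cube containing $\psi_{\ell-1}(x)$ in the first grid in which that point is central. By induction, $\|\psi_\ell(x)-x\|_\infty\le s_\ell$. Stop at the first level $\ell^*\ge1$ with $s_{\ell^*-1}\ge\Delta$.

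Give a record of group $g$ the binary key $(g,\psi_{\ell^*}(x),\ldots,\psi_0(x))$. The table is the trie of these keys, with a count at each node. It depends only on the current multiset and supports updates, rank queries, and selection in time $\operatorname{poly}(d,\log(n\Delta))$. Since $\psi_\ell(x)$ determines all higher levels, the records of a group with a given value of $\psi_\ell$ form a computable interval of the order.

### C.2 Pieces

Let $S$ be a nonempty set of records and put $D(x)=\min_{c\in S}\|x-c\|$. At level zero, mark the points of $S$. At each level $\ell\ge1$, mark the centers of all cubes that contain a point of $S$, at most $(d+1)|S|$ in total. For $\ell\ge1$, two facts hold.

- If $\|x-c\|_\infty\le s_{\ell-1}$ for some $c\in S$, then $\psi_\ell(x)$ is marked. Indeed, $c$ is within $2s_{\ell-1}$ of the central point $\psi_{\ell-1}(x)$ and so lies in the same cube.
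- If $\psi_\ell(x)$ is marked because of $c$, then $\|x-c\|\le2\sqrt d\,s_\ell$.

Every record is therefore marked at level $\ell^*$. The endpoints of the marked intervals cut each group into $O(|S|d\ell^*)$ pieces. All records of a piece $P$ have the same lowest marked level $\ell$ and the same value of $\psi_\ell$.

Put $r_P=0$ if $\ell=0$, and $r_P=2\sqrt d\,s_\ell$ otherwise. The piece lies in a ball of radius $r_P$ about a point of $S$. For $\ell\ge2$, the first fact gives $D(x)>s_{\ell-2}$. For $\ell=1$, integrality gives $D(x)\ge1$. Hence
$$
D(x)^2\le r_P^2\le\Gamma D(x)^2\quad\text{for all }x\in P,\qquad \Gamma=4dB^4. \tag{9}
$$

### C.3 Proof of Theorem 3

**(a)** Draw the first seed by selection in the trie. Given the current seeds $S$, draw a piece with probability proportional to $|P|r_P^2$ times its group's weight. Draw $x\in P$ uniformly and accept it with probability $D(x)^2/r_P^2$.

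An accepted record has exactly the required law. By (9), at most $\Gamma$ trials are needed in expectation. Building the pieces and performing a trial each take time $k\operatorname{poly}(G,d,\log(n\Delta))$. If every $r_P$ is zero, the cost is zero and we fill the remaining positions with the first seed.

**(b)** Treat each group separately, and let $\mathrm{OPT}_g$ be its optimal $k$-means cost. The expected cost of $k$-means++ is at most $\alpha_k\mathrm{OPT}_g$, where $\alpha_k=8(\ln k+2)$ (Arthur and Vassilvitskii, 2007). Let $S$ be the union of $\lceil\log_2(2G/\delta)\rceil$ independent runs of (a) on the group. Except with probability $\delta/(2G)$, we have $\operatorname{cost}(X_g,S)\le2\alpha_k\mathrm{OPT}_g$.

Put $\eta=\varepsilon/(2+12\Gamma\alpha_k)$. Draw independent uniform samples from each piece $P$, with equal weights summing to $|P|$. Unions of $k$ balls have VC dimension $O(kd\log(2k))$. By the sampling bound of Appendix B, polynomially many samples estimate the fraction of $P$ in every such union within $\eta$, for all pieces of all groups, except with probability $\delta/2$.

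Fix any $k$-tuple $\mathbf C$, and let $a_P$ be the least distance from a record of $P$ to $\mathbf C$. The squared distances on $P$ lie in an interval of length at most
$$
(a_P+2r_P)^2-a_P^2\le2a_P^2+6r_P^2 .
$$
Integrating the estimates over this interval and using (9), the total error is at most
$$
\eta\sum_P|P|\,(2a_P^2+6r_P^2)\le\eta\bigl(2\operatorname{cost}(X_g,\mathbf C)+12\Gamma\alpha_k\mathrm{OPT}_g\bigr)\le\varepsilon\operatorname{cost}(X_g,\mathbf C).
$$
Dividing by $n_g$ completes the proof. ∎
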